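\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\re}{\mathrm{Re}\,}
\title{TAP susceptibilities of the SK spin glass\\ from self-avoiding paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Plefka's analysis of the TAP Hessian is proved without Pastur's theorem, by writing down an approximate inverse as a sum over self-avoiding paths. For non-random magnetizations and independent bonds obeying Lindeberg's condition, the limiting eigenvalue distribution has no negative part, and the local susceptibility has its thermodynamic value exactly when Plefka's parameter $x$ is non-negative. The same path sum gives the band edge near $x=0$ and the local susceptibility of the modified TAP equations.
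\end{abstract}

\section{Introduction}

The Thouless-Anderson-Palmer (TAP) equations \cite{tap} describe the Sherrington-Kirkpatrick (SK) model \cite{sk} through its local magnetizations $m_i$. Their range of validity is tied \cite{bm,I} to the sign of
\begin{equation}
x=1-\beta^2(1-2q_2+q_4),\qquad q_\nu=N^{-1}\sum_i m_i^\nu .
\end{equation}
Plefka \cite{P} identified what fails for $x<0$. The Hessian of the TAP free energy does not acquire a negative band as $N\to\infty$. Instead the local susceptibility departs from the value $\beta(1-q_2)$ that was put into the equations, and restoring consistency leads to modified equations. His argument starts from Pastur's equation \cite{pastur}, selects one of its $N+1$ roots graphically, and locates the bifurcations of that root. Later rigorous studies of this Hessian \cite{fmm,gss,bcg,pei} also rest on Pastur's law, in the form of free convolution with the semicircle \cite{biane}.

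The proof below assumes no limit theorem for random matrices. It has two ingredients. For $x>0$ a sum over self-avoiding paths approximately inverts the Hessian, and its terms are orthogonal, so the estimates are geometric series. Moreover, for any $x$, the Hessian plus a positive constant is again a TAP Hessian, and the new one automatically has $x>0$.

Expansions in self-avoiding paths go back to Feenberg and Anderson \cite{fa}, and orthogonality of graphs was used for the SK model in \cite{alr}. The closest precedent is the estimate (1.11) of Brennecke, Schertzer, Xu and Yau \cite{bsxy}, which is the inversion lemma below for Gaussian bonds and equal real weights. Here the weights are site dependent and complex, which lets the lemma replace Pastur's theorem. The parametrization $z(u)$ of the spectral variable and the role of its increasing branch are familiar from \cite{sc,biane}, and its two real zeros occur in \cite{fmm,bcg}.

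The next section treats the original equations and the following one the modified equations.

\section{Stability analysis by path sums}

Let $J$ be real symmetric with $J_{ii}=0$. The bonds $J_{ij}$, $i<j$, are independent, with mean zero and variance $1/N$, and satisfy
\begin{equation}\label{lind}
N^{-1}\sum_{ij}\E\big[J_{ij}^2\,;\,|J_{ij}|>\epsilon\big]\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
This Lindeberg condition belongs to Pastur's theorem and is thus implicit in \cite{P}. It holds for Gaussian bonds and for $J_{ij}=\pm N^{-1/2}$. Fix $\beta>0$. The $m_i\in(-1,1)$ are non-random, as in \cite{P}, and their empirical distribution is assumed to converge, which can always be arranged along a subsequence. Write $\av{\cdot}_N$ for the average over sites and $\av{\cdot}$ for its limit; $x$ and $q_2$ also denote limiting values. With $a_i=\beta(1-m_i^2)$,
\[
\av a=\beta(1-q_2),\qquad x=1-\av{a^2},\qquad p:=\av{a^3}.
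\]
Apart from a term of rank one, which by interlacing does not affect the limiting eigenvalue distribution, the TAP Hessian is
\begin{equation}\label{H}
H=\diag\big(a_i^{-1}+\av a_N\big)-J .
\end{equation}

\medskip\noindent\textbf{Theorem 1.} \emph{Under these assumptions the eigenvalue distribution of $H$ converges vaguely, almost surely, to a non-random measure $\varrho$. Put $\chi_l=\int\lambda^{-1}d\varrho$, $\chi_{sg}=\int\lambda^{-2}d\varrho$ and $\lambda_{min}=\inf\mathrm{supp}\,\varrho$.}

(i) \emph{$\varrho$ gives no weight to $(-\infty,0]$, and $\lambda_{min}>0$ if $x\ne0$.}

(ii) \emph{If $x\ge0$, then $\chi_l=\beta(1-q_2)$. If $x<0$, then $\chi_l=\beta(1-q_2)+u_0$, where $u_0$ is the unique negative root of $\av{a^2/(1-ua)}=1$.}

(iii) \emph{For small $|x|$ and small $\delta>0$, with constants depending only on $\beta$,
\begin{gather*}
u_0=x/p+O(x^2)\quad(x<0),\qquad \chi_{sg}=|x|^{-1}+O(1)\quad(x\neq0),\\
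\lambda_{min}=\frac{x^2}{4p}+O(|x|^3),\qquad
\varrho(\lambda_{min}+\delta)=\frac1\pi\sqrt{\frac{\delta}{p}}\,\Big\{1+O\big(|x|+\sqrt\delta\,\big)\Big\},
\end{gather*}
where $\varrho(\lambda)$ denotes the density.}

\medskip
The factor $1/4$ is missing in \cite{P}, as was noted in \cite{clpr}. By two routine reductions given in the appendix, it suffices to treat the mean eigenvalue distribution, for bonds with $|J_{ij}|\le\epsilon_N\to0$. We use the norm $\|X\|^2=N^{-1}\E\,\Tr X^*X$.

For non-random, non-zero complex weights $b_i$ define
\begin{equation}\label{W}
M=\diag\big(b_i^{-1}+\av b_N\big)-J,\qquad
W_{ij}=\sum_{\gamma:\,i\to j}\omega_\gamma,\qquad
\omega_\gamma=b_{i_0}J_{i_0i_1}b_{i_1}\cdots J_{i_{n-1}i_n}b_{i_n}.
\end{equation}
The sum runs over all paths $\gamma=(i_0,\dots,i_n)$, $n\ge0$, of distinct sites with $i_0=i$ and $i_n=j$. In particular $W_{ii}=b_i$.

\medskip\noindent\textbf{Inversion lemma.} \emph{If $|J_{ij}|\le\epsilon_N$, $|b_i|\le B$ and $\av{|b|^2}_N\le s<1$, then}
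\begin{equation}\label{inv}
\|W\|^2\le\frac{s}{1-s},\qquad \|MW-1\|\le C(B,s)\,\epsilon_N .
\end{equation}
The reason is that a step from $i$ to $k$ and back carries the weight $b_kJ_{ik}^2$, and the sum of these weights cancels the reaction term $\av b_N$. The complete proof is the first point of the appendix.

\paragraph{Choice of the weights.}
For $\im u>0$ or real $u<1/\beta$ put
\begin{equation}\label{z}
b=\frac{a}{1-ua},\qquad s(u)=\av{|b|^2},\qquad
z(u)=u+\av a-\av b=u\big(1-\av{ab}\big).
\end{equation}
Here $b$ is a bounded continuous function of $a\in[0,\beta]$, and
\begin{equation}\label{zz}
z'(u)=1-\av{b^2},\qquad \im z(u)=\{1-s(u)\}\,\im u .
\end{equation}
Let $z_N$ be defined like $z$, with averages at finite $N$. Since $b_i^{-1}=a_i^{-1}-u$, we have exactly $H-z_N=M$.

Suppose $s(u)<1$. Then for large $N$ the lemma applies and $\im z_N\ge0$. Put $\Delta=MW-1$ and $G=(M-i\eta)^{-1}$ with $\eta>0$. The operator norms of $GM$ and $\eta G$ are at most one, and
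\[
G=GMW-G\Delta,\qquad G-W=G(i\eta W-\Delta).
\]
The first identity gives $\|G\|\le\|W\|+\|\Delta\|/\eta$. The second, with the Cauchy-Schwarz inequality, then gives
\[
\big|N^{-1}\E\,\Tr\,G-\av b_N\big|\le\eta\,\big(\|W\|+\|\Delta\|/\eta\big)^2 .
\]
Let $\varrho$ be any vague limit point of the mean eigenvalue distributions, and let $g(\zeta)=\int(\lambda-\zeta)^{-1}d\varrho$. Passing to the limit with (\ref{inv}), we obtain
\begin{equation}\label{key}
\big|g\big(z(u)+i\eta\big)-\av b\big|\le\frac{\eta\,s(u)}{1-s(u)}\qquad\text{whenever } s(u)<1 .
\end{equation}
Everything else is read off from this inequality.

Letting $\eta\to0$ shows that
\begin{equation}\label{g}
g(z(u))=\av b\qquad\text{if }\im u>0\text{ and }s(u)<1 .
\end{equation}
This covers all $u$ with $\im u>1$, because $|b|\le1/\im u$. So $g$ is determined on an open set, the limit point $\varrho$ is unique, and the distributions converge.

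If $u$ is real and $s(u)<1$, then $z'(u)=1-s(u)>0$. Thus a neighbourhood of $u$ is mapped onto an interval around $z(u)$, on which (\ref{key}) gives $\im g(\lambda+i\eta)=O(\eta)$ uniformly. By Stieltjes inversion this interval has no weight. Hence, \emph{for real $u<1/\beta$ with $s(u)<1$},
\begin{equation}\label{real}
z(u)\notin\mathrm{supp}\,\varrho,\qquad g(z(u))=\av b,\qquad g'(z(u))=\frac1{z'(u)}-1 ,
\end{equation}
the last formula being the derivative of the second.

\paragraph{Semi-convexity.}
Let $\lambda<0$. Since $z(0)=0$ and $z(u)\le u+\av a$ for $u<0$, there is a $u<0$ with
\[
\lambda=z(u)=u\big(1-\av{ab}\big).
\]
The signs force $\av{ab}<1$. As $0\le b\le a$, it follows that $s(u)\le\av{ab}<1$. By (\ref{real}), $\lambda$ is outside the support. \emph{There is no negative band, whatever the value of $x$.}

\paragraph{The susceptibilities.}
For $x>0$ take $u=0$, where $b=a$ and $s=1-x$. Then (\ref{real}) gives $\lambda_{min}>0$, $\chi_l=\av a$ and $\chi_{sg}=1/x-1$.

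For $x=0$ we have $s(u)<1$ for all $u<0$, so $g(z(u))=\av b\to\av a$ as $u\uparrow0$. By monotone convergence $\varrho$ has no atom at zero and $\chi_l=\av a$.

For $x<0$, the average $\av{ab}$ increases strictly from $0$ to $1-x>1$ along the negative axis. It therefore equals one at a single point $u_0<0$. There $z(u_0)=0$ and $s(u_0)<\av{ab}=1$. Now (\ref{real}) and (\ref{z}) give
\[
\lambda_{min}>0,\qquad \chi_l=\av b=\av a+u_0,\qquad \chi_{sg}=1/z'(u_0)-1 .
\]
This proves (i) and (ii).

The last case has a simple meaning. Determine $u_0$ from the averages at finite $N$ and define $\tilde m_i$ by $b_i=\beta(1-\tilde m_i^2)$. Then $H(m)=H(\tilde m)$ for every $J$. \emph{The matrix (\ref{H}) at a point with $x<0$ equals the matrix (\ref{H}) at another point with $x>0$}, and it returns the susceptibility of that other point.

\paragraph{The band edge.}
Suppose that $\im u>0$ and that $\lambda=z(u)$ is real. By (\ref{zz}), $s(u)=1$ and $\re z'(u)=2\av{(\im b)^2}>0$. So $z$ has an analytic inverse near $\lambda$. By (\ref{zz}) again, this inverse sends nearby points of the upper half plane to points with $s<1$, where (\ref{g}) holds. Hence $g$ continues analytically through $\lambda$, the density is continuous near $\lambda$, and
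\begin{equation}\label{band}
g(\lambda+i0)=\av b,\qquad \pi\varrho(\lambda)=\im u .
\end{equation}

Part (iii) is now a Taylor expansion. We have
\[
z(u)=xu-pu^2-u^3\av{a^4/(1-ua)} .
\]
The last average is analytic and bounded by $2\beta^4$ for $|u|\le1/(2\beta)$, and $(1-x)^{3/2}\le p\le\beta^3$. The estimates that follow are therefore uniform for small $|x|$. For $x<0$ we get $u_0=x/p+O(x^2)$ and $z'(u_0)=|x|+O(x^2)$, which gives $\chi_{sg}$.

For either sign of $x$ there is a real critical point $u_*=x/(2p)+O(x^2)$, with value $\lambda_*=x^2/(4p)+O(|x|^3)$. For $u<u_*$ we have $s(u)<s(u_*)=1$, so (\ref{real}) excludes all of $(-\infty,\lambda_*)$ from the support. Near $u_*$,
\[
z(u)=\lambda_*-p_*(u-u_*)^2\{1+O(|u-u_*|)\},\qquad p_*=p+O(|x|).
\]
Taking a square root and inverting, we find that $z(u)=\lambda_*+\delta$ has a root $u=u_*+i\sqrt{\delta/p_*}+O(\delta)$. By (\ref{band}) the density is as stated, and $\lambda_{min}=\lambda_*$. This completes the proof of Theorem 1.

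\section{The modified TAP equations}

The modification in \cite{P} leaves the reaction coefficient $c$ in
\[
m_i=\tanh\beta\Big\{h_i+\sum_jJ_{ij}m_j-c\,m_i\Big\}
\]
open, and requires it to equal the local susceptibility of $H_c=\diag(a_i^{-1}+c)-J$. This matrix is a shift of $H$. Its limiting Stieltjes transform is $g(\lambda+\zeta)$ with $\lambda=\av a-c$, so the requirement reads
\begin{equation}\label{self}
c=\lim_{\eta\downarrow0}\re g\big(\av a-c+i\eta\big).
\end{equation}

\medskip\noindent\textbf{Theorem 2.} \emph{Under the assumptions of Theorem 1, eq.~(\ref{self}) has exactly one real solution. For $x\ge0$ it is $c=\beta(1-q_2)$, and $H_c$ has no negative band. For $x<0$ it is given by
\begin{equation}\label{mod}
c=\Big\langle\frac{a}{1+\Gamma^2a^2}\Big\rangle,\qquad
1=\Big\langle\frac{a^2}{1+\Gamma^2a^2}\Big\rangle,\qquad\Gamma>0 .
\end{equation}
In that case the limiting density of $H_c$ at zero is $\Gamma/\pi$, and a positive fraction of its eigenvalues is negative.}

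\medskip
These are the modified equations of \cite{P}. For $x\ge0$, Theorem 1 and dominated convergence show that $c=\av a$ is a solution. For $x<0$ take $u$ imaginary. As $\Gamma$ grows, $s(i\Gamma)=\av{a^2/(1+\Gamma^2a^2)}$ decreases strictly from $1-x>1$ to $0$, so it equals one for exactly one $\Gamma>0$. There $\av b=c+i\Gamma$, with $c$ as in (\ref{mod}), and $z(i\Gamma)=\av a-c$ is real. Eq.~(\ref{band}) gives (\ref{self}) and the value of the density. The density is continuous, so it is also positive just to the left of zero.

For uniqueness put $U(\zeta)=\zeta+g(\zeta)-\av a$, which maps the upper half plane into itself. By (\ref{g}), $z(U(\zeta))=\zeta$ on an open set, and hence on the whole half plane. Then (\ref{zz}) gives $s(U(\zeta))<1$, and so $|g|=|\av b|<1$. Let $c$ solve (\ref{self}) and put $\lambda=\av a-c$. Along a sequence $\eta\downarrow0$ we have $U(\lambda+i\eta)\to i\Gamma$ for some $\Gamma\ge0$. By continuity $z(i\Gamma)=\lambda$ and $s(i\Gamma)\le1$. If $\Gamma=0$, this says that $c=\av a$ and $x\ge0$. If $\Gamma>0$, then (\ref{zz}) forces $s(i\Gamma)=1$, which gives $x<0$ and (\ref{mod}). Theorem 2 is proved.

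The use of $H_c$ in \cite{P} presupposes that $\partial c/\partial m_i=O(1/N)$ when the averages are taken at finite $N$. For $x>0$ this is clear. For $x<0$ it follows by implicit differentiation of (\ref{mod}), because the derivative of the second average with respect to $\Gamma^2$ is $-\av{a^4/(1+\Gamma^2a^2)^2}\le-1$, by the Cauchy-Schwarz inequality.

\section{Conclusions}

One path sum accounts for the spectral results of \cite{P}. Real values of $u$ give semi-convexity and the susceptibilities, and imaginary values give the modified equations. No root of a self-consistent equation has to be identified as the physical one, since any weights with $\av{|b|^2}<1$ come with their own approximate inverse.

As in \cite{P}, the results concern the limiting eigenvalue distribution at magnetizations chosen independently of the bonds. They say nothing about isolated eigenvalues, which can be negative \cite{gss}. The cavity derivation of the mean field equations and the phenomenological dynamics of \cite{P} have not been considered here.

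\section{Appendix}

\paragraph{Proof of the inversion lemma.}
Two different paths from $i$ to $j$ use different sets of bonds, so their weights are orthogonal in $L^2$. Dropping the condition that the sites be distinct gives
\begin{equation}\label{geo}
N^{-1}\sum_{\gamma\text{ with }n\text{ steps}}\E|\omega_\gamma|^2\le s^{n+1}.
\end{equation}
Summing over $n$ proves $\|W\|^2\le s/(1-s)$. The same bound holds for the matrix $W^\gamma$ obtained by keeping only the paths that avoid all sites of a given path $\gamma$.

In $(JW)_{ij}=\sum_kJ_{ik}W_{kj}$, distinguish whether the path from $k$ to $j$ visits $i$. If it does not, prefix the site $i$. These terms add up to $W_{ij}/b_i-\delta_{ij}$. If it does, cut it at $i$ into a path from $k$ to some site $l$, the bond $J_{li}$, and a path $\gamma$ from $i$ to $j$ disjoint from the first piece. This gives the exact identity
\begin{equation}\label{err}
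(MW-1)_{ij}=\sum_{\gamma:\,i\to j}\omega_\gamma Y_\gamma,\qquad
Y_\gamma=\av b_N-\sum_{k,l\notin\gamma}J_{ik}W^\gamma_{kl}J_{li}.
\end{equation}

The terms of this sum are again orthogonal. For $j=i$ there is only one term. For $j\ne i$, take any monomial of $\omega_\gamma Y_\gamma$ and consider its bonds that do not touch $i$. Each of them occurs to the first power. In the graph they form, the component of $j$ is $\gamma$ with $i$ removed, and this determines $\gamma$. So in a product of monomials belonging to different paths some bond occurs exactly once, and the mean vanishes.

Furthermore $\omega_\gamma$ and $Y_\gamma$ are independent, because $Y_\gamma$ contains no bond with both ends in $\gamma$. Since $W^\gamma$ is symmetric with diagonal entries $b_k$,
\[
Y_\gamma=\frac1N\sum_{k\in\gamma}b_k+\sum_{k\notin\gamma}b_k\Big(\frac1N-J_{ik}^2\Big)
-2\sum_{\substack{k<l\\ k,l\notin\gamma}}J_{ik}J_{il}W^\gamma_{kl}.
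\]
The matrix $W^\gamma$ is independent of the bonds at $i$, so the first sum and the individual terms of the other two are mutually orthogonal. Using $\E J_{ik}^4\le\epsilon_N^2/N$, we get for a path with $n$ steps
\[
\E|Y_\gamma|^2\le\frac{B^2(n+1)^2}{N^2}+B^2\epsilon_N^2+\frac{2s}{(1-s)N}\le C_1(B,s)\,(n+1)^2\epsilon_N^2 ,
\]
because $1/N\le\epsilon_N^2$. Together with (\ref{geo}) and (\ref{err}) this yields
\[
\|MW-1\|^2\le C_1(B,s)\,\epsilon_N^2\sum_{n\ge0}(n+1)^2s^{n+1},
\]
which proves the lemma.

\paragraph{The two reductions.}
Both are standard. The first concerns averaging. Let $f$ be continuously differentiable with compact support. Changing one of the independent blocks $(J_{ij})_{j>i}$ changes $H$ by a matrix of rank at most two. By interlacing, $F=N^{-1}\Tr f(H)$ then changes by at most $d=2N^{-1}\int|f'|$. For a function of $N$ independent blocks with this property, McDiarmid's inequality \cite{mcd} states that $\mathbb P(|F-\E F|>t)\le2\exp\{-2t^2/(Nd^2)\}$. By the Borel-Cantelli lemma, applied to a countable dense family of $f$, vague convergence of the mean distribution implies almost sure vague convergence.

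The second concerns large bonds. By (\ref{lind}) there are $\delta_N\to0$ such that $t_{ij}=\E[J_{ij}^2\,;\,|J_{ij}|>\delta_N]$ satisfies $N^{-1}\sum_{ij}t_{ij}\to0$. Replace $J_{ij}$ by zero when $|J_{ij}|>\delta_N$, and subtract the mean. The variance drops by at most $2t_{ij}$; restore it by adding an independent symmetric two-valued variable. The new bonds $J'_{ij}$ have mean zero and variance $1/N$, and
\[
|J'_{ij}|\le2\delta_N+N^{-1/2}=:\epsilon_N,\qquad \E(J_{ij}-J'_{ij})^2\le3t_{ij}.
\]
Thus $\|J-J'\|\to0$. By the resolvent identity the two mean Stieltjes transforms at $\zeta$ differ by at most $\|J-J'\|/(\im\zeta)^2$, so they have the same limit.

\end{document}
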